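\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}
\allowdisplaybreaks

\title{The optimal fleet size in random single-depot vehicle routing problems: split and unsplit deliveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many vehicles a shortest routing plan uses beyond the smallest feasible fleet. There are $N$ random demand points in the plane around one depot, and their demands, as fractions of the vehicle capacity $q$, follow a fixed distribution before rounding. With split deliveries, we show that with high probability every optimal solution uses only $\mathcal{O}(\log^3N)$ extra vehicles, whatever the value of $q$. Without split deliveries, the number of extra vehicles is of exact order $N^{s/(2s-1)}$, where $s$ is the integer part of the mean number of points per full load. The second result assumes $q\ge\sqrt N$ and a regularity condition on the demand distribution. Under the same condition and for $q\ge N$, we determine the order of the routing cost above the radial bound when the number of extra vehicles is limited to any value between a large constant and $N^{s/(2s-1)}$. For $s=2$, insisting on the smallest fleet increases the cost by a constant factor.
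\end{abstract}

\noindent\keywords{Split delivery; Number of vehicles; Probabilistic analysis; Bin packing}

\section{Introduction}

The number of vehicles is among the first things to be decided when a routing problem is modelled. We compare the fleet of a distance-optimal solution with the smallest feasible fleet, $m_{\min}$, on large random instances. The analysis rests on four assumptions:
\begin{itemize}
\item \texttt{A1}: Identical vehicles of capacity $q$ are available in any number at one depot, and the total Euclidean length is minimized.
\item \texttt{A2}: The $N$ demand points are independent, with a fixed bounded density in the plane that has bounded support and is bounded away from zero near the depot.
\item \texttt{A3}: The demands are $d_i=\lceil q\xi_i\rceil$, where the $\xi_i$ are independent of each other and of the locations, and have a fixed distribution $F$ on $(0,1]$ with mean $\mu$.
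\item \texttt{A4}: For unsplit deliveries only, $F$ is regular in the sense of Section~\ref{Sec_Unsplit}.
\end{itemize}

Assumption \texttt{A1} leaves the number of routes free, as advocated by \citet{uchoa}. Assumption \texttt{A2} covers, for example, uniform points in a square with the depot in its interior. Under Assumption \texttt{A3} the mean number of points per route stays bounded. The integer $q$ may depend on $N$, and it describes how finely demands are measured.

Assumption \texttt{A4} says roughly that $s<1/\mu<s+1$ for an integer $s\ge2$, and that the demands can be arranged flexibly into full loads of $s$ or $s+1$ points. It holds for the uniform distribution on $(0,b]$ whenever $b<1$ and $2/b$ is not an integer. It also holds for any density bounded above and away from zero on an interval, once the demands are scaled down enough and provided $1/\mu$ is not an integer.

Let $\varDelta$ be the total demand. \citet{labbe} and \citet{archetti11} bound the fleet by about $2\varDelta/q$. \citet{eshragh} find the best bound that follows from the fact that no two loads fit into one vehicle, and for large $q$ it is also about $2\varDelta/q$. They ask whether routing costs, or heuristic bounds on them, lead to stronger bounds, and they ask for better bounds when deliveries cannot be split. We address these questions for one depot.

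Our first main result is that, with split deliveries, every optimal solution uses at most $\varDelta/q+\mathcal{O}(\log^3N)$ vehicles with high probability. The underlying theorem is deterministic and applies to any evenly spread instance. Its proof shows how to gather many tiny amounts of unused capacity, at little cost, until whole routes can be deleted.

Without split deliveries the answer is quite different. For $q\ge\sqrt N$, every optimal solution uses $m_{\min}+\Theta(N^{s/(2s-1)})$ vehicles with high probability. For uniform demands on $(0,b]$ the exponent is $2/3$ if $2/3<b<1$, it is $3/5$ if $1/2<b<2/3$, and so on. Fixing the fleet to $m_{\min}$, or to $m_{\min}$ plus a constant, therefore excludes every optimal solution. For $q\ge N$ we also quantify the cost of such a restriction.

Earlier probabilistic work concerns the cost rather than the fleet. \citet{hrk} find its leading term for equal demands, and \citet{rhee} finds a second term of order $\sqrt N$. The closest work on unsplit demands is that of \citet{bramel}. They obtain the leading term for every demand distribution, and the rate $N^{2/3}$ for uniform locations and demands uniform on $(0,1]$, where it suffices to pair the points. More recent papers give approximation algorithms for random unit-demand instances \citep{mathieu,nie} and for split deliveries with a prescribed fleet \citep{zhao}. We know of no published rate for the excess of the optimal fleet over $m_{\min}$.

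Our construction for unsplit demands repeatedly absorbs leftover points into fresh ones. This follows the idea of iterative absorption in design theory \citep[see][]{keevash} and relies on a matching theorem of \citet{kahn}. One ingredient is a packing with bounded waste, a phenomenon that \citet{bentley} found for uniform item sizes.

Section~\ref{Sec_Notation} fixes the notation, and Section~\ref{Sec_Cost} relates the fleet size to routing costs. Sections~\ref{Sec_Split} and~\ref{Sec_Unsplit} treat split and unsplit deliveries. Section~\ref{Sec_Conclusion} lists what remains open.

\section{Notation}
\label{Sec_Notation}

The depot is at the origin, and demand point $i$ is at $x_i\ne0$. We write $B(p,t)$ for the closed disc with centre $p$ and radius $t$, and $B(t)=B(0,t)$. Goods are collected from the points, and all amounts are measured in units of $q$.

A route $P$ is a closed polygon through the depot. It collects a \emph{flow} $y_{Pi}\ge0$ at point $i$, and the pair $(P,i)$ is a \emph{visit} if $y_{Pi}>0$. The \emph{tip} $x_P$ is a vertex farthest from the depot, and $R(P)=|x_P|$ is the \emph{radius}. If $\ell(P)$ is the length of $P$, its \emph{slack} and its \emph{overhead} are
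\[
e(P)=1-\sum_i y_{Pi}\ge0,\qquad h(P)=\ell(P)-2\sum_i y_{Pi}|x_i|.
\]
A solution has $\varDelta/q+\sum_Pe(P)$ routes. Its cost is $T+\sum_Ph(P)$, where $T=2\sum_i(d_i/q)|x_i|$ is the \emph{radial bound}. We allow fractional splits. This does not change the optimal cost \citep{archetti06}, so our bounds also cover solutions that are optimal among those with integer splits.

Logarithms are to base two, and ``with high probability'' means with probability tending to one as $N\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$ or $q$.

\section{A bound from routing costs}
\label{Sec_Cost}

The two results of this section hold for every instance, with or without split deliveries.

\begin{lemma}
\label{Lem_overhead}
Every route satisfies $h(P)\ge\ell(P)-2R(P)$ and
\[
h(P)\ge 2R(P)e(P)+\sum_i y_{Pi}|x_i-x_P|.
\]
\end{lemma}

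\begin{proof}
The first inequality holds because $\sum_iy_{Pi}|x_i|\le R(P)$. For each visit we have $\ell(P)\ge|x_i|+|x_i-x_P|+|x_P|\ge2|x_i|+|x_i-x_P|$. We also have $\ell(P)\ge2R(P)$. Averaging these inequalities with weights $y_{Pi}$ and $e(P)$ gives the second claim.
\end{proof}

Let $Z(t)$ be the optimal cost of serving only the points in $B(t)$, and let $H(t)$ be $Z(t)$ minus the radial bound of these points.

\begin{proposition}
\label{Prop_integral}
The number of routes in any optimal solution is at most
\[
\int_0^\infty\frac{Z(t)}{2t^2}\,dt=\frac{\varDelta}{q}+\int_0^\infty\frac{H(t)}{2t^2}\,dt.
\]
\end{proposition}

\begin{proof}
The routes of radius at most $t$ serve part of the demand in $B(t)$. They could be replaced by an optimal solution for $B(t)$ with reduced flows, so they cost at most $Z(t)$. Hence $\sum_{P:R(P)\le t}2R(P)\le Z(t)$. When we integrate against $dt/(2t^2)$, each route contributes exactly one to the left side. The same integration turns the radial bound of the points in $B(t)$ into $\varDelta/q$.
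\end{proof}

Any heuristic upper bound on $Z(t)$ therefore gives a bound on the fleet size. We will see that this gives the right order of the excess for unsplit deliveries. For split deliveries, the tour partitioning heuristic yields only $\mathcal{O}(\sqrt N)$ in this way, and we need a finer argument.

\section{Split deliveries}
\label{Sec_Split}

Let $K\ge1$, $u\ge1$ and $\bar R\ge2$. We call an instance \emph{$(K,u,\bar R)$-even} if the following conditions hold:
\begin{itemize}
\item All points lie in $B(\bar R)$ and have $d_i/q\le K$.
\item Every open disc of radius $u$ contains at most $Ku^2$ points.
\item Every open disc of radius $u$ inside $B(\bar R/K)$ contains at least $u^2/K$ units of demand.
\end{itemize}
For such instances, $c$ and $C$ depend only on $K$.

For $t\ge u$, the disc $B(t)$ contains at most $Ct^2$ points. Any $n$ points in $B(t)$ lie on a tour of length $\mathcal{O}(t\sqrt n)$ through the depot \citep{few}. Tour partitioning collects any amounts $y_i$ at a cost of at most the tour length plus $2\sum_iy_i|x_i|$ \citep{hrk}. Thus any amounts at the points of $B(t)$ can be collected at cost at most
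\begin{equation}
\label{Eq_ITP}
2\sum_iy_i|x_i|+Ct^2\qquad(t\ge u).
\end{equation}

\begin{lemma}
\label{Lem_structure}
For every optimal solution of an even instance, there is an optimal solution with the same number of routes and the following properties.
\begin{itemize}
\item[(a)] Any $n_1$ routes make at most $n_1+n_2$ visits to any $n_2$ points.
\item[(b)] For $t\ge u$, there are at most $Ct^2$ routes of radius at most $t$, and their total overhead is at most $Ct^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is the argument of \citet{dror}. If the bipartite graph of visits has a cycle, we shift flow around it until a visit vanishes, and we shortcut that visit. This changes no load and does not increase the cost. Eventually the graph is a forest.

The bound on the overhead follows from \eqref{Eq_ITP} and optimality. Two routes with loads at most $1/2$ can be merged, and this strictly saves distance unless their first edges leave the depot in opposite directions. So there are at most two such routes. The bound on the number of routes follows, since $B(t)$ contains at most $Ct^2$ units of demand.
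\end{proof}

Fix such a solution, in which each route has only the depot and its visits as vertices. Define
\[
X(\rho,t)=\sum_{P:\ \rho<R(P)\le2\rho}\Bigl(e(P)+\sum_{i:\ |x_i|\le t}y_{Pi}\Bigr).
\]
This is the capacity that routes of radius about $\rho$ leave unused or spend in $B(t)$. Lemmas~\ref{Lem_overhead} and~\ref{Lem_structure}(b) give
\begin{equation}
\label{Eq_crude}
X(\rho,t)\le C\rho\qquad(\rho\ge u,\ 0\le t\le\rho/2).
\end{equation}
The next lemma is much stronger when $t$ is small.

\begin{lemma}
\label{Lem_gather}
There are constants $C_1,C_2,C_3$, depending only on $K$, such that
\[
X(\rho,t)\le C_1t^2/\rho+C_2u^2\log\bar R
\]
whenever $\rho\ge C_3u^2\log^2\bar R$ is a power of two and $u\le t\le\rho/(32K)$.
\end{lemma}

\begin{proof}
We choose constants $\varphi\le1/100$, $c_1$, $C_1$, $A$, $M$, $C_2$, $C_3$ in this order. The constants $c$ and $C$ below depend on none of them. As $C_3$ comes last, we may assume that $\rho/u$ is large in terms of all the others. We use downward induction on $\rho$. The claim is trivial for $\rho\ge\bar R$, so let $\rho<\bar R$ and put
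\[
X=X(\rho,t),\qquad r=\rho/(4K),\qquad\delta=\varphi r.
\]
Then $t\le r/8$ and $B(4r)\subseteq B(\bar R/K)$. We will move a fixed fraction of the capacity $X$ into a small set of routes and use it to delete other routes.

\medskip\noindent\textbf{Step 1: Most flow is collected near tips.}
Call $P$ \emph{direct} if $R(P)\le4r$ and $h(P)\le\varphi^2r/4$. Call a visit \emph{local} if its route is direct and its point is within $\delta$ of the tip.

By Lemma~\ref{Lem_overhead}, every point $x$ on a direct route satisfies $|x|+|x-x_P|\le R(P)+\varphi^2r/4$. This describes an ellipse with semi-minor axis at most $\delta$. So $P$ stays within $\delta$ of the segment $[0,x_P]$, and by continuity it passes within $\delta$ of every point of that segment. The same lemma shows that a direct route of radius at least $r/2$ collects at least $1/2$ on local visits.

We claim that
\begin{equation}
\label{Eq_nonlocal}
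\text{non-local visits in $B(3r)$ carry a total flow of at most $A\rho$.}
\end{equation}
Such a visit is either farther than $\delta$ from its tip or belongs to a route with overhead above $\varphi^2r/4$. Routes of radius at most $32\rho$ have total overhead at most $C\rho^2$, so they contribute at most $C\rho/\varphi^2$. The other routes contribute at most $\sum X(\rho',3r)$, summed over the powers of two with $32\rho\le\rho'<\bar R$. By induction this is at most $C_1\rho+C_2u^2\log^2\bar R\le(C_1+1)\rho$. Thus \eqref{Eq_nonlocal} holds with $A=C/\varphi^2+C_1+1$.

\medskip\noindent\textbf{Step 2: Donors and rings.}
Every route counted in $X$ meets the circle $|x|=2r$, which is covered by $C/\varphi$ discs of radius $\delta$ centred on it. So there is a point $p$ with $|p|=2r$ such that the routes meeting $B(p,\delta)$ contribute at least $c\varphi X$ to $X$. We call these routes \emph{donors}.

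For $1\le j\le\delta/(2u)$, let $\tau_j=\delta+(2j-1)u$. \emph{Ring} $j$ is the set $\{x:\bigl||x-p|-\tau_j\bigr|<u\}$, and its central circle is $|x-p|=\tau_j$. The rings are disjoint and lie in $B(p,2\delta)$. Each contains at most $Cu\delta$ points, and every donor crosses every central circle.

A route with a local visit in $B(p,2\delta)$ collects at least $1/2$ in $B(p,4\delta)$. There are therefore at most $C\delta^2$ such routes. By Lemma~\ref{Lem_structure}(a), there are at most $C\delta^2$ local visits in $B(p,2\delta)$. Put $M=64AK/\varphi$ and $W=\lceil Mu^2\rceil$. By averaging and \eqref{Eq_nonlocal}, at least half of the rings have at most $Cu\delta$ local visits and non-local flow at most $W$. We call these rings \emph{good}. There are at least $\delta/(8u)$ of them.

A sector of a ring whose central arc has length $l$ contains at least $l/(4u)-1$ disjoint open discs of radius $u$. Hence, in a good ring,
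\begin{equation}
\label{Eq_sector}
\text{an open sector with local flow at most $W$ has a central arc of length at most $CW/u$.}
\end{equation}
For the same reason, a good ring has local flow at least $cu\delta$.

Let $G=\lfloor c_1X/W\rfloor$ and $J=GW$. Each donor contributes at most one to $X$. If $c_1$ is small in terms of $\varphi$ and $K$, we can form $G$ disjoint groups of donors that contribute at least $W$ each. By \eqref{Eq_crude}, we can also ensure that $G$ is at most the number of good rings. We assign the groups to distinct good rings uniformly at random.

In each group we make exactly $W$ units of capacity available, by using slack or by giving up flow in $B(t)$. By \eqref{Eq_ITP}, new routes can collect all the flow given up at cost at most
\begin{equation}
\label{Eq_cost1}
2tJ+Ct^2\le rJ/4+Ct^2.
\end{equation}
In this step and the next ones, routes keep their vertices even where the flow becomes zero.

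\medskip\noindent\textbf{Step 3: Passing capacity around a ring.}
Consider a ring to which a group is assigned. Its local flow is at least $cu\delta$ and is spread over at most $Cu\delta$ visits. So half of this flow, which is more than $W$, lies on visits with flow at least $c$. We can therefore reduce the flows of at most $CW$ local visits by a total of $W$. We call their routes \emph{carriers}.

We now reassign the original local flow of the ring, viewing it as a transportation problem. Each point requires its original local flow. Each local visit supplies its possibly reduced flow, at its own position. Each donor of the group supplies its available capacity, at a point where it crosses the central circle. We discard zero amounts, order both sides by angle around $p$, and match them by the north-west corner rule.

At every angle, the cumulative supply and requirement differ by at most $W$. So the original local flow strictly between two matched positions is at most $W$. By \eqref{Eq_sector}, matched positions are within distance $\lambda=CW/u$ of each other.

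The number of matched pairs is at most the number of suppliers plus the number of points. We set aside one pair for each donor that supplies a positive amount, which leaves at most $Cu\delta$ pairs. Each remaining pair is served by a round trip of length at most $4\lambda$. The trip starts from the old visit or, for a donor, from the point in its set-aside pair. Over all rings, these trips cost at most
\begin{equation}
\label{Eq_cost2}
CGu\delta\lambda\le C\delta J.
\end{equation}

\medskip\noindent\textbf{Step 4: The pairs set aside.}
There may be too many donors for round trips, so we bend an edge instead. Let $y$ lie on the edge $[v,v']$, and let $|z-y|\le\lambda$. We have
\[
|z-v|\le|y-v|+\Bigl\langle\frac{y-v}{|y-v|},z-y\Bigr\rangle+\frac{\lambda^2}{2|y-v|},
\]
and similarly for $v'$. The two inner products cancel. So inserting $z$ into the edge costs at most $\min(2\lambda,\lambda^2/l)$, where $l$ is the distance from $y$ to the nearer endpoint.

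A vertex $v$ is at distance $\bigl||v-p|-\tau_j\bigr|$ from central circle $j$, and
\[
\sum_j\min\Bigl(2\lambda,\frac{\lambda^2}{\bigl||v-p|-\tau_j\bigr|}\Bigr)\le CM^2u\log\bar R.
\]
The donors have at most $C\rho^2$ vertices in total, by Lemma~\ref{Lem_structure}. Each donor is sent to any given ring with probability at most $8u/\delta$. Hence, for some assignment of groups to rings, the insertions cost at most
\begin{equation}
\label{Eq_cost3}
CM^2\varphi^{-1}\rho u^2\log\bar R.
\end{equation}

\medskip\noindent\textbf{Step 5: Deleting routes.}
At most $CJ$ carriers now share $J$ units of freed capacity. Their tips are within $3\delta$ of $p$. By Step 1, each carrier passes within $4\delta$ of every point of $[0,p]$.

Let $\Gamma$ be the set of points within $\delta$ of the segment $[p/2,3p/4]$. It contains at least $c\delta r$ units of demand. By \eqref{Eq_nonlocal}, at least half of this is collected on local visits, so at least $c\delta r$ direct routes have a local visit in $\Gamma$. These routes have length at least $r$. Their radius is at most $1.6r$, so the earlier steps did not change them. They stay within $3\delta$ of $[0,p]$, in a region with at most $C\delta r$ points. By Lemma~\ref{Lem_structure}(a), half of them make at most $C$ visits each.

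Since $J\le C\rho$ and $\rho$ is large, we can delete $J$ of the latter routes. This saves at least $rJ$. We assign their flows to the carriers by the north-west corner rule, which creates at most $CJ$ pairs. Each pair needs a round trip of length at most $14\delta$, for a total of at most $C\delta J$.

\medskip\noindent\textbf{Step 6: The balance.}
The new solution is feasible, so it is not cheaper than the old one. Together with \eqref{Eq_cost1}, \eqref{Eq_cost2} and \eqref{Eq_cost3}, this gives
\[
rJ\le rJ/4+C\varphi rJ+Ct^2+CM^2\varphi^{-1}\rho u^2\log\bar R.
\]
We choose $\varphi$ so that $C\varphi\le1/4$. Then $J\le Ct^2/\rho+CM^2\varphi^{-1}u^2\log\bar R$. Since $X\le(J+W)/c_1$, the lemma follows with $C_1=C/c_1$ and a suitable $C_2$. As required, $C_1$ does not depend on $A$ or $M$.
\end{proof}

\begin{theorem}
\label{Thm_split}
With split deliveries, every optimal solution of a $(K,u,\bar R)$-even instance uses at most
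\[
\varDelta/q+Cu^2\log^2\bar R
\]
vehicles, where $C$ depends only on $K$. Under Assumptions \texttt{A1}--\texttt{A3} and for any $q$, with high probability every optimal solution uses at most $\varDelta/q+C\log^3N$ vehicles.
\end{theorem}

\begin{proof}
We add up the slack of the routes according to their radius. Routes of radius at most $2u$ contribute at most $Cu^2$, by Lemma~\ref{Lem_structure}(b). The powers of two with $u\le\rho<C_3u^2\log^2\bar R$ contribute at most $Cu^2\log^2\bar R$ together, by \eqref{Eq_crude}. At most $\log\bar R+1$ further powers of two are smaller than $\bar R$. Each contributes at most $Cu^2\log\bar R$, by Lemma~\ref{Lem_gather} with $t=u$.

For a random instance, we multiply all distances by $\sqrt N$, so that $\bar R=C\sqrt N$. Cover $B(\bar R)$ by a grid of squares of side $u/2$. Each square contains at most $Cu^2$ points in expectation. For a large constant $K$, each square inside $B(\bar R/K)$ has expected demand at least $cu^2$. Take $u^2$ to be a large multiple of $\log N$. By Chernoff's bound, with high probability all squares satisfy these estimates up to a factor of two. A disc of radius $u$ contains a square of the grid and meets a bounded number of them. The instance is therefore even for a constant $K$.
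\end{proof}

\section{Unsplit deliveries}
\label{Sec_Unsplit}

We call $\xi_i$ the \emph{size} of point $i$. The \emph{gap} of a set of points is one minus its total size. We say that $F$ is \emph{regular} if the following conditions hold:
\begin{itemize}
\item[(R1)] $F$ has support $[a,b]$, and its density $f$ is bounded above and away from zero there.
\item[(R2)] For an integer $s\ge2$, we have $s<1/\mu<s+1$ and $\max(s,3)\,a+b<1<a+sb$.
\item[(R3)] There is a random vector $V$, with $s$ or $s+1$ entries that sum to one, such that $\mathbb{E}\sum_j\phi(V_j)=\mu^{-1}\int\phi\,dF$ for all bounded measurable $\phi$.
\item[(R4)] If such a $\phi$ satisfies $\sum_j\phi(V_j)=0$ almost surely, then $\phi=0$ almost everywhere on $[a,b]$.
\end{itemize}
Let $\Pi_k=\{v\in[a,b]^k:\sum_jv_j=1\}$.

\begin{lemma}
\label{Lem_regular}
\begin{itemize}
\item[(a)] Given (R1)--(R3), condition (R4) holds if the law of $V$ dominates a positive multiple of the uniform law on $\Pi_{s+1}$.
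\item[(b)] Let $Y\ge0$ have bounded support, which is an interval on which its density is bounded above and away from zero. The law of $Y/\Lambda$ is regular for all large $\Lambda$ such that $\Lambda/\mathbb{E}Y$ is not an integer.
\item[(c)] The uniform law on $(0,b]$ is regular if $b<1$ and $2/b$ is not an integer.
\end{itemize}
\end{lemma}

\begin{proof}
The mean number of entries of $V$ is $1/\mu$, so both $s$ and $s+1$ occur. An affine $\phi$ as in (R4) must therefore vanish, and it is enough to show that $\phi$ is affine.

(a) Use $v_1,\dots,v_s$ as coordinates on $\Pi_{s+1}$. Applying $\partial_1\partial_2$ to $\sum_j\phi(v_j)=0$, in the sense of distributions, gives $\phi''(v_{s+1})=0$. By (R2), $v_{s+1}$ takes every value in $(a,b)$ on the interior of $\Pi_{s+1}$.

(b) The ratios $a/\mu<1<b/\mu$ are fixed while $s\to\infty$, so (R2) holds for large $\Lambda$. For $k\in\{s,s+1\}$ put
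\[
f_k(x)=f(x)+12\,(1/k-\mu)\,\frac{x-(a+b)/2}{(b-a)^3}.
\]
The added term is bounded, whereas $f\ge c/(b-a)\ge c's$. So for large $\Lambda$, $f_k$ is a density with mean $1/k$ and $f_k\ge4/(k(b-a))$. Moreover, $f$ is a mixture of $f_s$ and $f_{s+1}$.

\citet{puccetti} prove that, for $k\ge3$, a density on $[a,b]$ that is at least $3/(k(b-a))$ is the common marginal of $k$ random variables with constant sum. We apply this to $f_s$. We also apply it to $f_{s+1}$, after removing a small multiple of the marginal of the uniform law on $\Pi_{s+1}$ and renormalizing. Mixing the three vectors gives (R3), and part (a) gives (R4).

(c) Conditions (R1) and (R2) are immediate. We use a classical consequence of Archimedes' theorem. Let $e_1,\dots,e_k$ be the sides of a closed polygon, and let $\Theta$ be uniform on the unit sphere in $\mathbb{R}^3$. Then the variables $\langle e_j,\Theta\rangle$ are uniform on $[-|e_j|,|e_j|]$ and sum to zero. So uniform variables on given intervals can be coupled to have constant sum, provided no interval is longer than all the others together. For a non-degenerate triangle, their joint law has positive density on an open ellipse that projects onto the interior of each interval. If $\sum_j\phi(v_j)$ is constant there, differentiating as in (a) shows that $\phi$ is affine on each of the three intervals.

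For $s\ge3$, let $t=2-sb\in(0,b)$. With probability $1-t/b$ we use $[t,b]$ and $s-1$ copies of $[0,b]$. Otherwise we use $[0,t]$ and $s$ copies of $[0,b]$. The midpoints sum to one in both cases, and (R3) holds. In at least one case the number of copies is not three. There we couple the shorter interval with two copies through a triangle, and we couple any remaining copies independently of these. This gives (R4).

For $s=2$, let $l=1-b$ and $v=2b-1>l$. We use the lists
\[
\bigl([0,l],[\tfrac l2,b],[\tfrac l2,b]\bigr),\qquad\bigl([0,\tfrac l2],[\tfrac l2,b],[l,b]\bigr),\qquad\bigl([l,b],[l,b]\bigr)
\]
with weights $2lv$, $2l^2$ and $v^2-l^2$. The midpoints in each list sum to one. The weighted density of the entries equals $2v+4l$ throughout $[0,b]$, which gives (R3). The first list forms a non-degenerate triangle with overlapping intervals, which gives (R4).
\end{proof}

From now on $F$ is regular. A \emph{fresh} point has a size drawn from $F$ independently of everything considered so far. A margin $\sigma\ge0$ will leave room for rounding the demands. An \emph{$\varepsilon$-fit} is a set of $s$ or $s+1$ points whose gap lies in $[\sigma,\sigma+\varepsilon]$.

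We use the following theorem of \citet{kahn}. For every $k$ and $\eta>0$ there is $\gamma>0$ with this property. Suppose the edges of a $k$-uniform hypergraph have non-negative weights, totalling at most one at each vertex and at most $\gamma$ at each pair of vertices. Then there is a matching whose size is at least $1-\eta$ times the total weight. We also use the inequality of \citet{mcdiarmid}. If a function of $n$ independent variables changes by at most $d$ when one variable changes, then it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nd^2))$.

\begin{lemma}
\label{Lem_absorb}
For every $\theta\in(0,1)$ there are positive constants $\alpha\le1$, $D$, $L_0$ and $c$ with the following property. Let $L\ge L_0$, $\sigma\le1/L_0$ and $\varepsilon=D/L^{s-1}$. Take at most $\alpha L$ old points with arbitrary fixed sizes in $[a,b]$, and $L$ fresh points. With probability at least $1-e^{-cL}$, all but $\theta\alpha L$ of these points can be covered by disjoint $\varepsilon$-fits.
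\end{lemma}

\begin{proof}
Let $\zeta>0$ be small in terms of $\theta$ and $s$.

\medskip\noindent\textbf{Step 1: A continuous packing.}
By (R2), the number $(1-g)/s$ stays in a compact subset of $(a,b)$ for $g\in[a,b]$. Fix a small random vector $(U_1,\dots,U_s)$ with sum zero, whose first $s-1$ entries have a smooth density of compact support. We plan to give an old point of size $g$ companions of sizes $(1-g)/s+U_j$. Let $p^g$ be the joint density of the first $s-1$ companions, and let $f^g$ be the sum of the densities of all $s$ companions. Put $\bar f=(\alpha L)^{-1}\sum_gf^g$, summed over the old points. The $f^g$ are translates of one function. Hence $\bar f$ lies in a fixed compact subset of $L^1[a,b]$, namely the closed convex hull of zero and all the $f^g$.

For a measure $\nu$ on vectors, define $\mathsf{M}\nu$ by $\int\phi\,d\mathsf{M}\nu=\int\sum_j\phi(v_j)\,d\nu$. We identify $\mathsf{M}\nu$ with its density. Let $\nu$ be $\mu$ times the law of $V$, so that $\mathsf{M}\nu=f$. By (R4), no non-zero $\phi\in L^\infty[a,b]$ annihilates $\mathsf{M}(\psi\nu)$ for all bounded $\psi$. By the Hahn--Banach theorem, these functions are dense in $L^1[a,b]$. By compactness, there is a finite list of bounded functions that always contains one with $\|\mathsf{M}(\psi\nu)-\bar f\|_1\le\zeta$.

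Choose $\alpha\le1$ so that $\alpha|\psi|\le1$ throughout the list. Then $\nu'=(1-\alpha\psi)\nu$ is non-negative, and $\|\mathsf{M}\nu'+\alpha\bar f-f\|_1\le\zeta\alpha$. We delete from $\nu'$ the vectors with an entry very close to $a$ or $b$, and we add a very small smooth noise with sum zero. This changes $\mathsf{M}\nu'$ by at most $\zeta\alpha$. The part of $\nu'$ with $k$ entries now has a bounded continuous density $p_k$ in its first $k-1$ entries. These densities come from a fixed finite list.

\medskip\noindent\textbf{Step 2: Weights on fits.}
Let $\chi$ equal $1/\varepsilon$ on $[1-\sigma-\varepsilon,1-\sigma]$ and zero elsewhere. Write $(L)_k=L(L-1)\cdots(L-k+1)$. An ordered tuple of $k\in\{s,s+1\}$ distinct fresh points with sizes $v_1,\dots,v_k$ receives the first weight below. An old point of size $g$ together with an ordered tuple of $s$ distinct fresh points receives the second:
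\[
\frac{L\,p_k(v_1,\dots,v_{k-1})\,\chi(\sum_jv_j)}{(L)_k\prod_jf(v_j)},\qquad
\frac{p^g(v_1,\dots,v_{s-1})\,\chi(g+\sum_jv_j)}{(L)_s\prod_jf(v_j)}.
\]
Summing over orderings gives weights on $\varepsilon$-fits. Let $\omega(I)$ be the total weight of the fits that contain the set $I$.

The densities in these weights describe the vectors of Step 1, with the last entry decreased by at most $\sigma+\varepsilon$. If $L_0$ is large, this keeps all entries in $(a,b)$ and changes $\mathsf{M}\nu'+\alpha\bar f$ by at most $\zeta\alpha$. Thus $\mathbb{E}\,\omega(\{i\})=1$ for an old point $i$. For a fresh point,
\[
\mathbb{E}\bigl[\omega(\{i\})\mid\xi_i\bigr]=\tilde f(\xi_i)/f(\xi_i),\qquad\text{where }\|\tilde f-f\|_1\le3\zeta\alpha.
\]

Next we bound second moments, with constants that do not depend on $D$. Let $|I|\in\{1,2\}$, and consider one of the three kinds of weighted fits. Its contribution to $\omega(I)$ is $\sum_S\omega_S$, where $S$ is the set of fresh points of the fit outside $I$. All these sets have the same cardinality $n$. If the fit has an old point outside $I$, then $\omega_S$ includes the sum over that point. Since $\int\chi=1$ and $\chi\le L^{s-1}/D$, we have
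\[
\omega_S\le C/D,\qquad\mathbb{E}_i\,\omega_S\le CL^{1-|I|-n},
\]
where $\mathbb{E}_i$ averages over the size of any one fresh point $i\in S\cup I$. It follows that $\mathbb{E}\,\omega_S^2\le CL^{1-|I|-n}/D$. If $S\ne S'$, each of them has a point outside the other, so $\mathbb{E}\,\omega_S\omega_{S'}\le CL^{2(1-|I|-n)}$.

For $|I|=1$, terms with disjoint $S$ and $S'$ are independent given the size of the point in $I$. At most $CL^{2n-1}$ pairs $S,S'$ intersect. So the mean conditional variance of $\omega(I)$ is at most $C/D+C/L$. For $|I|=2$, we get $\mathbb{E}\,\omega(I)^2\le C/(DL)+C/L^2$. Taking $L_0\ge D$, we conclude that
\begin{equation}
\label{Eq_moments}
\mathbb{E}\sum_i|\omega(\{i\})-1|\le3\zeta\alpha L+\frac{CL}{\sqrt D},\qquad\mathbb{E}\sum_{|I|=2}\omega(I)^2\le\frac{CL}{D}.
\end{equation}

\medskip\noindent\textbf{Step 3: Rounding.}
Take $\gamma$ from Kahn's theorem with $k=s+1$ and $\eta=\zeta\alpha$. We delete all fits containing a pair $I$ with $\omega(I)>\gamma$. We then decrease weights until each point has weight at most one. The total weight lost is at most $\gamma^{-1}\sum_{|I|=2}\omega(I)^2+\sum_i|\omega(\{i\})-1|$.

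Let $x$ be the remaining weight of the fits with $s$ points. We add $\lceil x+1/\gamma\rceil$ dummy vertices and share the weight of each such fit equally among its extensions by one dummy. Kahn's theorem applies to the resulting hypergraph. By \eqref{Eq_moments}, the expected number of uncovered points is at most
\[
C_s\zeta\alpha L+CL/\sqrt D+CL/(\gamma D)+C/\gamma,
\]
where $C_s$ depends only on $s$. We choose $\zeta$, then $D$, then $L_0$, so that this is at most $\theta\alpha L/2$. The least possible number of uncovered points changes by at most $s+1$ when one size changes. McDiarmid's inequality completes the proof.
\end{proof}

We call a set \emph{admissible} if it is a singleton, or if it has at most $s+2$ points and gap at least $\sigma$.

\begin{lemma}
\label{Lem_close}
There are $\alpha_1\in(0,1]$ and $C$ such that the following holds for all $L\ge1$, $w\ge1$ and $\sigma\le1/C$. Take at most $\alpha_1L$ old points with fixed sizes in $[a,b]$, and $L$ fresh points. With probability at least $1-Ce^{-w/C}$, they can be partitioned into admissible sets with total gap at most $C(w+\sigma L)$.
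\end{lemma}

\begin{proof}
\textbf{Case 1: $s\ge3$.} We use Lemma~\ref{Lem_absorb} with $\theta=1/4$ and put $\alpha_1=\alpha/2$. Suppose that $n$ fresh points and at most $\alpha n/2$ old points remain. We apply the lemma with $\lceil n/2\rceil$ of the fresh points and regard the uncovered points as old. There are at most $\alpha\lceil n/2\rceil/4\le\alpha\lfloor n/2\rfloor/2$ of these, so we can repeat the step. Once $n<\max(w,2L_0)$, we use singletons.

One step creates a gap of at most $Cn(\sigma+n^{1-s})$ and fails with probability at most $e^{-cn}$. Since $n$ decreases geometrically and $s\ge3$, the claim follows.

\medskip\noindent\textbf{Case 2: $s=2$.} By (R2), both $\Pi_3$ and $\Pi_4$ have non-empty relative interior. Let $V'$ be uniform on $\Pi_3$ or on $\Pi_4$, each with probability $1/2$, and let $F'$ be the distribution associated with $V'$ through (R3). Its density $f'$ is bounded. It is also bounded away from zero on $[a,b]$, because $2a+b<1<a+2b$. By Lemma~\ref{Lem_regular}(a), $F'$ is regular with $s=3$. Let $\alpha_1'$ be its constant from Case 1, and choose $\kappa\in(0,1)$ with $\kappa f'\le f$.

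We use Lemma~\ref{Lem_absorb} for $F$ with $\theta=\kappa\alpha_1'/16$, and put $\alpha_1=\alpha/4$. If $L$ is less than $w$ or less than a suitable constant, singletons suffice. Otherwise we set aside $\lfloor\alpha L/4\rfloor$ fresh points and accept each with probability $\kappa f'(\xi_i)/f(\xi_i)$. Given which points are accepted, their sizes are independent with law $F'$. With probability $1-e^{-cL}$, at least $\kappa\alpha L/16$ points are accepted.

We regard the rejected points as old, which makes at most $\alpha L/2$ old points. We apply Lemma~\ref{Lem_absorb} with the fresh points that were not set aside, of which there are at least $3L/4$. This creates a gap of at most $C(1+\sigma L)$ and leaves at most $\theta\alpha L$ points. By the choice of $\theta$, Case 1 applies to these and the accepted points.
\end{proof}

Define
\[
\beta=\frac{s}{2s-1},\qquad\Phi(w)=\sqrt N\,\Bigl(\frac Nw\Bigr)^{1/(2s-2)}.
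\]
The function $\Phi$ is decreasing, and $\Phi(N^\beta)=N^\beta$.

\begin{proposition}
\label{Prop_construct}
Take $N$ fresh points at arbitrary fixed locations in $B(t)$, and let $\max(1,N/q)\le w\le N^\beta$. With probability at least $1-Ce^{-w/C}-C\exp(-N^{1/(2s-1)}/C)$, there is an unsplit solution with at most $\sum_i\xi_i+Cw$ routes and total overhead at most $Ct\,\Phi(w)$.
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Let $\sigma=(s+2)/q$, so that every admissible set fits into one vehicle after rounding. Note that $\sigma\le(s+2)w/N$ is small. Let $L=\lceil(N/w)^{1/(s-1)}\rceil\ge N^{1/(2s-1)}$.

If $N\le3L/\alpha_1$, we reserve all the points. Otherwise we reserve between $L/\alpha_1$ and $3L/\alpha_1$ of them, so that the number of other points is a multiple of $L$. We order the other points along a space-filling curve that is H\"older continuous with exponent $1/2$, as in \citet{platzman}. We cut this order into batches of $L$ points. Let $\delta_j$ be the diameter of the union of batch $j$ and the next batch, if there is one. The H\"older property gives $\sum_j\delta_j^2\le Ct^2$, and hence $\sum_j\delta_j\le Ct\sqrt{N/L}$.

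We process the batches in order by Lemma~\ref{Lem_absorb} with $\theta=1/2$. The points left uncovered in one step are the old points of the next. We then apply Lemma~\ref{Lem_close} to the reserved points and the last uncovered points. The probability of failure is as stated. The total gap is at most $N(\sigma+D/L^{s-1})+C(w+\sigma N)\le Cw$, which bounds the number of routes.

At most $2L$ points take part in any step. Charge $2\delta_j$ to each point that takes part in step $j$. The charges of the members of a fit cover its diameter. The at most $CL$ sets from Lemma~\ref{Lem_close} have diameter at most $2t$ each. So the diameters of all sets sum to at most $Ct\sqrt{NL}\le Ct\,\Phi(w)$.

A route through at most $s+2$ points has overhead at most $C$ times their diameter plus $2t$ times their gap. Since $w\le\Phi(w)$, the result follows.
\end{proof}

The next lemma shows that this construction is best possible up to constants.

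\begin{lemma}
\label{Lem_lower}
Under Assumptions \texttt{A1}--\texttt{A4} there is $c_0>0$ such that the following holds for $1\le w=o(N)$. With high probability, every unsplit solution with at most $\sum_i\xi_i+w$ routes has total overhead at least $c_0\Phi(w)$.
\end{lemma}

\begin{proof}
Let $6\gamma=\mu-1/(s+1)>0$. For a small constant $\tau>0$, with high probability $\sum_i\xi_i\ge(\mu-\gamma)N$ and at most $\gamma N$ sizes are below $\tau$. Suppose that a solution violates the claim. It has at least $(\mu-\gamma)N$ routes, and at most $N/(s+1)$ of them contain more than $s$ points. So at least $5\gamma N$ routes contain at most $s$ points.

We discard the routes with a size below $\tau$, those with gap above $w/(\gamma N)$, and those with overhead above $c_0\Phi(w)/(\gamma N)$. Each rule removes at most $\gamma N$ routes. By Lemma~\ref{Lem_overhead}, there remain $2\gamma N$ disjoint sets of the following kind. Each has $k\le s$ points and a gap in $[0,w/(\gamma N)]$, and lies within distance $l=c_0\Phi(w)/(\gamma\tau N)$ of one of its points.

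The densities of the locations and sizes are bounded. So the expected number of such sets with $k$ points is at most
\[
CN(Nl^2)^{k-1}\frac wN\le Cc_0^{2k-2}N\Bigl(\frac wN\Bigr)^{(s-k)/(s-1)}.
\]
This is $o(N)$ for $k<s$, and at most $\gamma N/2$ for $k=s$ if $c_0$ is small. The largest number of disjoint such sets therefore has mean at most $\gamma N$. It changes by at most one when a point is resampled. By McDiarmid's inequality, it is below $2\gamma N$ with high probability.
\end{proof}

\begin{theorem}
\label{Thm_unsplit}
Suppose that Assumptions \texttt{A1}--\texttt{A4} hold and $q\ge\sqrt N$. With high probability, the number $m$ of vehicles in every optimal unsplit solution satisfies
\[
cN^{s/(2s-1)}\le m-m_{\min}\le CN^{s/(2s-1)}.
\]
\end{theorem}

\begin{proof}
All statements in this proof hold with high probability. Proposition~\ref{Prop_construct} with $w=\sqrt N$ gives $m_{\min}\le\sum_i\xi_i+C\sqrt N$. With $w=N^\beta$, it shows that an optimal solution has total overhead at most $CN^\beta$. For a small constant $c$, this is less than $c_0\Phi(cN^\beta)=c_0c^{-1/(2s-2)}N^\beta$. Lemma~\ref{Lem_lower} then gives $m>\sum_i\xi_i+cN^\beta$. Since $\beta>1/2$, the lower bound follows.

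For the upper bound, we condition on the locations. For each $n$ with $\sqrt N\le n\le N$, we apply Proposition~\ref{Prop_construct} to the $n$ points nearest the depot, with $w=n^\beta\ge n/q$. The failure probabilities sum to $o(1)$. Let $N(t)$ be the number of points in $B(t)$. We obtain $H(t)\le CtN(t)^\beta$ whenever $N(t)\ge\sqrt N$. Otherwise, serving each point separately gives $H(t)\le2t\sqrt N$.

By Assumption \texttt{A2}, $N(t)=0$ for $t<1/N$. By Chernoff's bound at dyadic radii, $N(t)\le C(\sqrt N+Nt^2)$ for all $t$. Hence $H(t)\le Ct\bigl(\sqrt N+(Nt^2)^\beta\bigr)$. Finally, $H(t)$ is constant once $B(t)$ contains the support. Proposition~\ref{Prop_integral} gives
\[
m\le\varDelta/q+C\sqrt N\log N+CN^\beta,
\]
and $\varDelta/q\le m_{\min}$.
\end{proof}

Let $Z_w$ be the least cost of an unsplit solution with at most $m_{\min}+w$ vehicles. Let $Z^\star$ be the least cost with no limit on the fleet.

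\begin{theorem}
\label{Thm_tradeoff}
Suppose that Assumptions \texttt{A1}--\texttt{A4} hold and $q\ge N$. For every $\eta>0$ there are positive constants $c$, $C$ and $w_0$ such that, for large $N$, each of the following holds with probability at least $1-\eta$.
\begin{itemize}
\item[(a)] For any given $w$ with $w_0\le w\le N^\beta$, we have $c\,\Phi(w)\le Z_w-T\le C\,\Phi(w)$.
\item[(b)] We have $Z_0-Z^\star\ge cN^{s/(2s-2)}$. If $s=2$, then $Z_0\ge(1+c)Z^\star$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\sum_i\xi_i\le m_{\min}$, the upper bound in (a) is Proposition~\ref{Prop_construct} with $w/C$ in place of $w$. With a large constant in place of $w$, the same proposition gives $m_{\min}\le\sum_i\xi_i+C'$ with probability at least $1-\eta/2$, where $C'\ge1$ depends on $\eta$. Lemma~\ref{Lem_lower} then gives $Z_w-T\ge c_0\Phi(w+C')$ for any given $w\in[0,N^\beta]$. This proves the lower bound in (a).

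For (b), take $w=0$ and recall that $Z^\star-T\le CN^\beta=o(N^{s/(2s-2)})$ with high probability. When $s=2$ the exponent $s/(2s-2)$ equals one, and $Z^\star\le CN$.
\end{proof}

Table~\ref{Table} collects the results for random instances. For $s\ge3$ we have $\Phi(1)=o(N)$, so a large constant number of extra vehicles already gives a cost of $(1+o(1))Z^\star$ with probability close to one. For $s=2$, no constant number is enough.

\begin{table}[h]
\centering
\caption{Results under Assumptions \texttt{A1}--\texttt{A4}, with probabilities as in Theorems~\ref{Thm_split}--\ref{Thm_tradeoff}}
\label{Table}
\begin{tabular}{@{}lll@{}}
\toprule
Case & Quantity & Order\\
\midrule
Split, any $q$ & optimal fleet minus $m_{\min}$ & $\mathcal{O}(\log^3N)$\\
Unsplit, $q\ge\sqrt N$ & optimal fleet minus $m_{\min}$ & $\Theta(N^{s/(2s-1)})$\\
Unsplit, $q\ge N$, $w_0\le w\le N^{\beta}$ & $Z_w-T$ & $\Theta\bigl(\sqrt N(N/w)^{1/(2s-2)}\bigr)$\\
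Unsplit, $q\ge N$ & $Z_0-Z^\star$ & $\Omega(N^{s/(2s-2)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{Sec_Conclusion}

We studied the fleet of a distance-optimal solution for random points around one depot, with a fixed demand distribution. Bounds based on loads alone allow about twice the smallest fleet. Once routing costs are taken into account, the excess is at most polylogarithmic with split deliveries. Without them, and for regular and finely measured demands, it is a power of $N$ whose exponent is set by the number of points per route.

Several questions remain. We have no growing lower bound for split deliveries, and the excess may be bounded in probability. For unsplit deliveries we excluded integer values of $1/\mu$ and small values of $q$. For $s\ge3$, our upper bound on the cost needs a constant number of extra vehicles, so we have not determined the order of $Z_0-Z^\star$. Our constants are not explicit, and only Proposition~\ref{Prop_integral} gives a number that can be computed for a given instance. Finally, it is natural to ask what happens with several capacitated depots, or when the number of points per route grows with $N$.

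\begin{thebibliography}{99}
\small

\bibitem[Archetti et~al.(2011)]{archetti11}
Archetti, C., Bianchessi, N., and Speranza, M.~G. (2011). A column generation approach for the split delivery vehicle routing problem. \emph{Networks}, 58:241--254.

\bibitem[Archetti et~al.(2006)]{archetti06}
Archetti, C., Speranza, M.~G., and Hertz, A. (2006). A tabu search algorithm for the split delivery vehicle routing problem. \emph{Transportation Science}, 40:64--73.

\bibitem[Bentley et~al.(1984)]{bentley}
Bentley, J.~L., Johnson, D.~S., Leighton, F.~T., McGeoch, C.~C., and McGeoch, L.~A. (1984). Some unexpected expected behavior results for bin packing. In \emph{Proceedings of the 16th ACM Symposium on Theory of Computing}, 279--288.

\bibitem[Bramel et~al.(1992)]{bramel}
Bramel, J., Coffman, E.~G., Shor, P.~W., and Simchi-Levi, D. (1992). Probabilistic analysis of the capacitated vehicle routing problem with unsplit demands. \emph{Operations Research}, 40:1095--1106.

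\bibitem[Dror and Trudeau(1990)]{dror}
Dror, M. and Trudeau, P. (1990). Split delivery routing. \emph{Naval Research Logistics}, 37:383--402.

\bibitem[Eshragh et~al.(2019)]{eshragh}
Eshragh, A., Esmaeilbeigi, R., and Middleton, R. (2019). An analytical bound on the fleet size in vehicle routing problems: a dynamic programming approach. arXiv:1905.05557.

\bibitem[Few(1955)]{few}
Few, L. (1955). The shortest path and the shortest road through $n$ points. \emph{Mathematika}, 2:141--144.

\bibitem[Haimovich and Rinnooy~Kan(1985)]{hrk}
Haimovich, M. and Rinnooy~Kan, A.~H.~G. (1985). Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10:527--542.

\bibitem[Kahn(1996)]{kahn}
Kahn, J. (1996). A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \emph{Random Structures \& Algorithms}, 8:149--157.

\bibitem[Keevash(2018)]{keevash}
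Keevash, P. (2018). Hypergraph matchings and designs. arXiv:1807.05752.

\bibitem[Labb\'e et~al.(1991)]{labbe}
Labb\'e, M., Laporte, G., and Mercure, H. (1991). Capacitated vehicle routing on trees. \emph{Operations Research}, 39:616--622.

\bibitem[Mathieu and Zhou(2021)]{mathieu}
Mathieu, C. and Zhou, H. (2021). Probabilistic analysis of Euclidean capacitated vehicle routing. arXiv:2109.06958.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

\bibitem[Nie and Zhou(2023)]{nie}
Nie, Z. and Zhou, H. (2023). Euclidean capacitated vehicle routing in random setting: a $1.55$-approximation algorithm. arXiv:2304.11281.

\bibitem[Platzman and Bartholdi(1989)]{platzman}
Platzman, L.~K. and Bartholdi, J.~J. (1989). Spacefilling curves and the planar travelling salesman problem. \emph{Journal of the ACM}, 36:719--737.

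\bibitem[Puccetti et~al.(2013)]{puccetti}
Puccetti, G., Wang, B., and Wang, R. (2013). Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. \emph{Insurance: Mathematics and Economics}, 53:821--828.

\bibitem[Rhee(1994)]{rhee}
Rhee, W.~T. (1994). Probabilistic analysis of a capacitated vehicle routing problem II. \emph{Annals of Applied Probability}, 4:741--764.

\bibitem[Uchoa et~al.(2017)]{uchoa}
Uchoa, E., Pecin, D., Pessoa, A., Poggi, M., Vidal, T., and Subramanian, A. (2017). New benchmark instances for the capacitated vehicle routing problem. \emph{European Journal of Operational Research}, 257:845--858.

\bibitem[Zhao et~al.(2026)]{zhao}
Zhao, J., Su, Y., and Xiao, M. (2026). Improved approximation algorithms for the multiple-depot split delivery vehicle routing problem. arXiv:2601.01841.

\end{thebibliography}
\end{document}
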